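\documentclass[10pt]{article}
\usepackage[inner=2cm,outer=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{On the Value of More Bins in Equilibria for Signaling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scalar quadratic cheap talk with a constant bias $b\neq0$, equilibria with more bins are known to be better when the source is log-concave or satisfies the monotonicity condition of Crawford and Sobel. We treat an arbitrary source with finite variance, allowing the encoder to randomize at atoms. We show that there is an equilibrium with the maximum number of bins, finite or infinite, which exactly minimizes, over all quantizers, the distortion plus a small toll on each bin edge. As a consequence, its root-mean-square error exceeds that of any other equilibrium by at most $28|b|$. This is sharp up to the constant: for some sources, every equilibrium with the maximum number of bins is worse by more than $|b|$ than one with fewer bins. The root-mean-square error of the same equilibrium exceeds that of the optimal $N$-level quantizer by at most $4N|b|$, for every $N$. Its mean-square error is at most $4|b|L$ for every source on an interval of length $L$, and it is $O(|b|)$ whenever a moment of order larger than two is finite. For bounded sources, we also give prior-free bounds on the decoder cost under general Crawford--Sobel cost functions with a bias of one sign.
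\end{abstract}

\section{Introduction}

In the cheap talk game of Crawford and Sobel \cite{CS}, an encoder observes a source and sends a costless message to a decoder, who then acts. The two players disagree about the best action, and this disagreement forces every equilibrium to be a quantizer. There are usually many equilibria, and it is customary to select one with as many bins as possible. The known welfare justifications of this rule rest on shape assumptions which make the equilibrium with a given number of bins unique. Such assumptions can fail for multimodal or discrete sources. The equilibrium conditions are then merely local, like the Lloyd--Max conditions of quantization theory, and it is unclear that any of their solutions is a good quantizer. In this paper, we show that one particular equilibrium solves a global optimization problem for every source with finite variance, and we use this to compare it with all other equilibria and all other quantizers.

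\subsection{Problem Definition}

We take up two problems posed by Sar{\i}ta\c{s}, Furrer, Gezici, Linder and Y\"uksel \cite{bins}.

\subsubsection{Equilibrium Selection}
It is proved in \cite{bins} that, for an exponential source, the costs decrease as the number of bins grows. The authors ask how far this extends.
\begin{itemize}
\item For a general source, does some best equilibrium have the maximum number of bins?
\item If not, how much can the players lose by insisting on that number?
\end{itemize}

\subsubsection{Performance Loss}
The concluding section of \cite{bins} asks for a comparison of equilibria with optimal quantizers.
\begin{itemize}
\item Can the equilibrium cost be bounded using only the bias and the optimal quantization errors of the source?
\item How large can the cost of the best equilibrium be, over all sources with a given range or given moments?
\end{itemize}

\subsection{Preliminaries}

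The source $M$ is a real random variable with finite variance. When $M=x$ and the decoder takes the action $u$, the encoder pays $c^e(x,u)=(x-u-b)^2$ and the decoder pays $c^d(x,u)=(x-u)^2$, where $b\neq0$ is known to both. An equilibrium is a Nash equilibrium of this game. Replacing $M$ by $-M$ reverses the sign of $b$. Hence all constructions and proofs are written for $b<0$, and we put $\beta=|b|$. The ideal action of the encoder is then $M+\beta$.

It is convenient to work with quantiles. Let $m(s)=\inf\{x:\Pr(M\le x)\ge s\}$ for $0<s<1$. This function is nondecreasing and left-continuous, and we denote its right limit by $m_+(s)$. We write $M=m(V)$ with $V$ uniform on $(0,1)$, and let the encoder observe $V$. If $M$ has no atoms, this is the model of \cite{bins} with deterministic policies. Otherwise it lets the encoder randomize at the atoms. For $0\le a<s\le1$, the centroid and the distortion of the interval $(a,s)$ are
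\[
u(a,s)=\frac1{s-a}\int_a^s m(r)\dd r,\qquad \delta(a,s)=\int_a^s\big(m(r)-u(a,s)\big)^2\dd r,
\]
and $\delta(a,a)=0$.

A \emph{quantizer} is a set $P\subset(0,1)$ of \emph{edges} with no accumulation point in $(0,1)$. Its \emph{bins} are the components of $(0,1)\setminus P$, and its cost $J(P)$ is the sum of their distortions. The neighbors of an edge $t$ in $P\cup\{0,1\}$ are denoted by $t^-<t<t^+$. The infimum of $J(P)$ over quantizers with at most $N$ bins is the usual optimal $N$-level distortion $D_N$.

The actions taken in an equilibrium are at least $2\beta$ apart, and the encoder induces one that is nearest to $M+\beta$; see \cite[Theorem 3.2]{tac} and \cite[Theorem 2.2]{dyn}. Therefore, after relabeling $V$ within atoms, equilibria correspond to the quantizers that satisfy
\begin{align}\label{eq:eq}
2m(t)+2\beta\;\le\;u(t^-,t)+u(t,t^+)\;\le\;2m_+(t)+2\beta\qquad\text{for every edge }t.
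\end{align}
The left inequality says that the types below $t$ do not gain by reporting the bin above $t$, and the right inequality rules out the opposite deviation. The decoder cost is $J(P)$ and the encoder cost is $J(P)+b^2$, so the players rank equilibria in the same way. Let $N^*\le\infty$ be the supremum of the number of bins over all equilibria.

We call a quantizer \emph{admissible} if the left inequality in \eqref{eq:eq} holds at every edge. Since $u(t^-,t)\le m(t)$, that inequality implies
\begin{align}\label{eq:sep}
m(t)+2\beta\le u(t,t^+).
\end{align}
In particular, the values of $m$ at distinct edges of an admissible quantizer differ by at least $2\beta$.

\subsection{Related Literature}

Crawford and Sobel \cite[Theorems 3 and 5]{CS} prove that both players prefer more bins under their monotonicity condition (M). Exponential sources are treated in \cite{bins}, and Kaz{\i}kl{\i} et al.\ \cite[Theorem 7]{logconcave} extend the conclusion to all log-concave sources. Selection by strategic considerations, rather than by cost, is studied in \cite{CKS,GKLOS}.

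The order structure that we use is known. Monotonicity of best responses, and the resulting extremal equilibria, appear in the work of Gordon \cite{Gordon} and of Gordon, Kartik, Lo, Olszewski and Sobel \cite{GKLOS}. For bounded sources, the equilibrium studied here is the largest equilibrium in that order. The observation that moving edges monotonically toward an equilibrium can improve the decoder cost goes back to \cite{CS} and is developed by Chen and Gordon \cite{CG}; we use it in the last step of Theorem~\ref{thm:inter}. To our knowledge, the global optimality property of the largest equilibrium and the cost bounds derived from it are new.

Regarding the loss, Spector \cite{Spector} shows that full revelation can be approached as the conflict vanishes, for a fixed prior with a density. Dilm\'e \cite{Dilme} gives a first-order approximation of the equilibria of a fixed smooth model with a small bias. Our bounds hold at every nonzero bias and require no density. Their proof is a verification argument of the kind used in dynamic programming. For dynamic programming and Lagrangian methods in quantizer design, see \cite{GN}.

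\subsection{Contributions}
Items (i)--(iii) concern quadratic costs, a bias $b\ne0$, and a source with finite variance.
\begin{enumerate}[(i)]
\item We construct an equilibrium $P^*$ with $N^*$ bins that minimizes distortion plus edge tolls over all quantizers (Theorem~\ref{thm:var}).
\item We prove that $\sqrt{J(P^*)}\le\sqrt{J(P)}+28|b|$ for every equilibrium $P$ (Theorem~\ref{thm:select}). For bounded sources, the same bound is attained with each number of bins between that of $P$ and $N^*$ (Theorem~\ref{thm:inter}). The constant cannot be reduced below $1.2$ (Proposition~\ref{prop:examples}).
\item We prove that $\sqrt{J(P^*)}\le\sqrt{D_N}+4N|b|$ for all $N$, and that $J(P^*)=O(|b|)$ uniformly over sources with a bounded moment of a given order larger than two. A bound on the variance is not enough (Theorem~\ref{thm:loss} and Remark~\ref{rem:sharp}).
\item For bounded sources and general Crawford--Sobel costs with a bias of one sign and size $\beta$, we show that some equilibrium with $N^*$ bins has decoder cost $O(\beta)$, within $O(\beta^{3/2})$ of the best equilibrium as $\beta\to0$, uniformly over priors (Theorem~\ref{thm:general}).
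\end{enumerate}

\section{The Maximal Equilibrium}\label{sec:max}

We first record some elementary properties of centroids and distortions.

\begin{fact}\label{fact:basic}
The centroid $u(a,s)$ is continuous and nondecreasing in each argument, and $\delta$ is continuous on $\{0\le a\le s\le 1\}$. For $a<t<s$,
\begin{align}
\delta(a,s)&=\int_a^s\big(m(r)-u(a,r)\big)^2\dd r=\int_a^s\big(u(r,s)-m(r)\big)^2\dd r,\label{eq:int}\\
\delta(a,s)&=\delta(a,t)+\delta(t,s)+\frac{(t-a)(s-t)}{s-a}\big(u(t,s)-u(a,t)\big)^2.\label{eq:merge}
\end{align}
\end{fact}
\begin{proof}
The centroid is an average of a nondecreasing function. Differentiating $\delta(a,s)=\int_a^s m^2-(\int_a^s m)^2/(s-a)$ in $s$ and in $a$ gives the two formulas in \eqref{eq:int}. Equation \eqref{eq:merge} is the law of total variance.
\end{proof}

We now ask how short the top bin of an admissible partition of $(0,s)$ can be. For $0<s<1$, a \emph{chain from $s$} is a sequence $s=s_0\ge s_1\ge\cdots\ge0$ such that $s_{k+1}<s_k$ whenever $s_k>0$, and
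\[
2m(s_k)+2\beta\le u(s_{k+1},s_k)+u(s_k,s_{k-1})\qquad\text{whenever }k\ge1\text{ and }s_k>0.
\]
For example, $s,0,0,\ldots$ is a chain. Let $\tau(s)$ be the supremum of $s_1$ over all chains from $s$, and let $\tau(0)=0$. Part (i) below shows that $\tau(s)<s$, so we may define
\[
w(s)=u(\tau(s),s),\qquad g(s)=m(s)-w(s)\ge0 .
\]

\begin{prop}\label{prop:tau}
Let $0<s<1$.
\begin{enumerate}[(i)]
\item The supremum defining $\tau(s)$ is attained, and $m(\tau(s))\le m(s)-2\beta$ if $\tau(s)>0$. The functions $\tau$ and $w$ are nondecreasing.
\item Every edge $t$ of an admissible quantizer satisfies $\tau(t)\ge t^-$.
\item If $\tau(s)<a<s$, then $w(a)+u(a,s)<2m(a)+2\beta$; that is, $u(a,s)-m(a)<g(a)+2\beta$.
\item If $a=\tau(s)>0$, then $2m(a)+2\beta\le w(a)+u(a,s)\le2m_+(a)+2\beta$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $\bar s_k$ be the supremum of $s_k$ over all chains from $s$. Suppose that $k\ge1$ and $\bar s_k>0$. As in \eqref{eq:sep}, every chain with $s_k>0$ has $m(s_k)+2\beta\le m(s_{k-1})\le m(\bar s_{k-1})$. By left-continuity, $m(\bar s_k)+2\beta\le m(\bar s_{k-1})$. Thus $(\bar s_k)$ decreases strictly as long as it is positive. By monotonicity of centroids, every chain with $s_k>0$ also has
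\[
2m(s_k)+2\beta\le u(\bar s_{k+1},\bar s_k)+u(\bar s_k,\bar s_{k-1}).
\]
Taking the supremum shows that $(\bar s_k)$ is a chain. A chain remains a chain when $s_0$ is increased, so $\tau$ is nondecreasing, and hence so is $w$.

(ii) The edges at or below $t$, followed by zeros if there are finitely many, form a chain from $t$.

(iii) Otherwise $s$, followed by a chain from $a$ that attains $\tau(a)$, would be a chain with $s_1=a>\tau(s)$.

(iv) A chain from $s$ with $s_1=a$ has $s_2\le\tau(a)$, which gives the left inequality. For $a<a'<s$, part (iii) gives $w(a)+u(a',s)\le w(a')+u(a',s)<2m(a')+2\beta$. Now let $a'\downarrow a$.
\end{proof}

The \emph{orbit} of $s$ is the sequence $\tau^k(s)$, $k\ge0$. By (i), it reaches zero or converges to zero, so it partitions $(0,s)$. By (iv), this partition satisfies \eqref{eq:eq} at each of its interior edges. We denote its distortion by
\[
A(s)=\sum_{k\ge0}\delta\big(\tau^{k+1}(s),\tau^k(s)\big).
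\]
The equilibrium we want is the orbit of $s=1$. Some care is needed for sources that are unbounded above, where edges may accumulate at $1$. Let $a_0=\lim_{s\uparrow1}\tau(s)$.

\begin{prop}\label{prop:max}
There is an equilibrium $P^*$ with $N^*$ bins that has the following form.
\begin{enumerate}[(i)]
\item If $a_0<1$, then $\tau(1)\in[a_0,1)$ can be defined so that the edges of $P^*$ are the positive numbers among $\tau^k(1)$, $k\ge1$.
\item If $a_0=1$, then there are $s^{(n)}\uparrow1$ such that every bin of $P^*$ is a limit of bins of the orbits of $s^{(n)}$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $T$ be the set of $a\in[a_0,1)$ such that $a=0$ or $2m(a)+2\beta\le w(a)+u(a,1)$. Then $a_0\in T$. Indeed, if $a_0>0$, Proposition~\ref{prop:tau}(iv) gives $2m(\tau(s))+2\beta\le w(a_0)+u(a_0,1)$ for $s$ near $1$, and $m$ is left-continuous.

Let $\nu(a)\le\infty$ be the number of positive terms in the orbit of $a$. This function is nondecreasing, and $\nu(a)\le\nu(a_0)+1$ because $\tau(a)\le a_0$. Hence $\nu$ has a maximizer on $T$, which we call $\tau(1)$. If $\tau(1)>0$, the left inequality of Proposition~\ref{prop:tau}(iv) holds for $s=1$ by the definition of $T$. The right one follows as before, since letting $s\uparrow1$ in part (iii) gives $w(a')+u(a',1)\le2m(a')+2\beta$ for $a'>a_0$. So the orbit of $1$ defines an equilibrium $P^*$.

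Let $P$ be a nonempty admissible quantizer. By Proposition~\ref{prop:tau}(ii), at most one of its edges exceeds $a_0$. Thus it has a largest edge $t$, and either $t\le a_0$ or $t\in T$, since $w(t)\ge u(t^-,t)$. By induction, its $k$-th largest edge is at most $\tau^{k-1}(t)$. Therefore $P$ has at most $\nu(t)\le\nu(\tau(1))$ edges.

(ii) Regard each orbit, together with $0$, as a closed subset of $[0,1]$. Choose $s^{(n)}\uparrow1$ such that these sets converge in the Hausdorff metric to a set $O$, and let $P^*=O\cap(0,1)$. By Proposition~\ref{prop:tau}(i), the number of orbit points in any compact subinterval of $(0,1)$ is bounded uniformly in $n$. So $P^*$ is a quantizer. The orbit of $s^{(n)}$ meets $[\tau(r),r)$ whenever $0<r\le s^{(n)}$, and so $O$ meets $[\tau(r),r]$ for every $r\in(0,1)$. Since $a_0=1$, the set $P^*$ is infinite.

Each bin of $P^*$ is the limit of the orbit bins that contain its midpoint. Within an orbit, the centroids are at least $2\beta$ apart, and each type weakly prefers the centroid of its own bin to all the others. Both properties pass to the limit, so $P^*$ is an equilibrium.
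\end{proof}

We call $P^*$ the \emph{maximal equilibrium}; the results below hold for any choice allowed by the proof. If the source is bounded above, then $a_0<1$, and $T$ is bounded away from $1$ and closed under increasing limits. In that case we take $\tau(1)=\max T$. Then $P^*$ is the unique equilibrium whose $k$-th edge from the top is as large as possible for every $k$.

Define
\begin{align}\label{eq:SL}
S=\int_0^1g(r)^2\dd r,\qquad \Lambda=4\beta\int_0^1\big(g(r)+\beta\big)\dd r\;\le\;4\beta\big(\sqrt S+\beta\big).
\end{align}
Since $g(r)\le m(r)-u(0,r)$, equation \eqref{eq:int} gives $S\le\mathrm{Var}(M)<\infty$.

The next theorem is the basis of the paper. Its content lies in the bound \eqref{eq:toll}: the toll may fall at any rate, but in total it rises by at most $\Lambda$.

\begin{thm}\label{thm:var}
Let $M$ have finite variance. There is a continuous function $\lambda:[0,1]\to[0,\Lambda]$ with $\lambda(0)=0$ and
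\begin{align}\label{eq:toll}
\lambda(a')-\lambda(a)\le4\beta\int_a^{a'}\big(g(r)+\beta\big)\dd r\qquad(a<a'),
\end{align}
such that every quantizer $P$, whether or not it is an equilibrium, satisfies
\begin{align}\label{eq:var}
J(P^*)+\sum_{t\in P^*}\lambda(t)\;=\;S\;\le\;J(P)+\sum_{t\in P}\lambda(t).
\end{align}
\end{thm}
\begin{proof}
\underline{Part-I: The Toll}: Let $\Phi(a,s)=\int_a^sg^2-\delta(a,s)$ for $a\le s$, and $\Phi(a,s)=0$ for $a>s$. This function is continuous on $[0,1]^2$, so
\[
\lambda(a)=\max_{0\le s\le1}\Phi(a,s)
\]
is continuous and nonnegative. By \eqref{eq:int}, for $a\le s$,
\begin{align}
\Phi(a,s)&=\int_a^s\Big[g(r)^2-\big(m(r)-u(a,r)\big)^2\Big]\dd r\label{eq:phi1}\\
&=\int_a^s\Big[g(r)^2-\big(u(r,s)-m(r)\big)^2\Big]\dd r.\label{eq:phi2}
\end{align}
The integrand in \eqref{eq:phi1} is nonnegative where $\tau(r)\le a$ and nonpositive where $\tau(r)\ge a$. Since $\tau$ is nondecreasing, it follows that $\lambda(0)=0$ and that $\lambda(\tau(s))=\Phi(\tau(s),s)$. This includes $s=1$ when $a_0<1$. Summing over the bins of an orbit gives
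\begin{align}\label{eq:orbit}
\int_0^sg^2=A(s)+\sum_{k\ge1}\lambda\big(\tau^k(s)\big).
\end{align}
For a quantizer $P$, let $J_s(P)$ be the total distortion of its bins after intersecting them with $(0,s)$. Summing the inequality $\Phi(a,\cdot)\le\lambda(a)$ over these intervals gives
\begin{align}\label{eq:any}
\int_0^sg^2\le J_s(P)+\sum_{t\in P,\;t<s}\lambda(t).
\end{align}

\underline{Part-II: Optimality}: Taking $s=1$ in \eqref{eq:any} proves the inequality in \eqref{eq:var}. If $a_0<1$, the equality is \eqref{eq:orbit} with $s=1$. If $a_0=1$, apply Fatou's lemma to \eqref{eq:orbit} along $s^{(n)}$, using the continuity of $\delta$ and $\lambda$. This gives $J(P^*)+\sum_{t\in P^*}\lambda(t)\le S$, and the reverse inequality is already proved.

\underline{Part-III: Growth of the Toll}: The integrand in \eqref{eq:phi2} is bounded in absolute value by $g(r)^2+(u(r,1)-m(r))^2$. This bound is locally bounded on $(0,1)$ and does not depend on $s$. Hence $\lambda$ is locally Lipschitz on $(0,1)$. At almost every $a$, the function $\lambda$ is differentiable and the monotone functions $m$ and $w$ are continuous. Fix such an $a$, and let $s$ be the smallest maximizer of $\Phi(a,\cdot)$ in $[a,1]$.

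If $s=a$, then $\lambda(a)=0$ is a minimum of $\lambda$, so $\lambda'(a)=0$. Suppose that $s>a$. Every $r\in(a,s)$ has $\tau(r)<a$, since otherwise the integrand in \eqref{eq:phi1} would be nonpositive on $(r,s)$ and $r$ would be a smaller maximizer. Applying Proposition~\ref{prop:tau}(iii) at $r$ and letting $r\uparrow s$, we get
\[
0\le u(a,s)-m(a)\le g(a)+2\beta .
\]
The nonnegative function $\lambda-\Phi(\cdot,s)$ vanishes at $a$, so its derivative there is zero. By \eqref{eq:phi2},
\begin{align}\label{eq:deriv}
\lambda'(a)=\big(u(a,s)-m(a)\big)^2-g(a)^2\le4\beta\big(g(a)+\beta\big).
\end{align}
Integration proves \eqref{eq:toll}, and $\lambda\le\Lambda$ follows from $\lambda(0)=0$.
\end{proof}

\section{Equilibrium Selection}\label{sec:select}

Theorem~\ref{thm:var} charges a competing quantizer one toll for each of its edges. When the competitor is admissible, its edges are interlaced with those of $P^*$, and nearly all of the tolls cancel.

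\begin{prop}\label{prop:cancel}
If $P$ is admissible, then $A(s)\le J_s(P)+\Lambda$ whenever $\tau(s)$ is defined. In particular, $J(P^*)\le J(P)+\Lambda$.
\end{prop}
\begin{proof}
For an edge $t<s$ of $P$, choose $k\ge0$ with $\tau^{k+1}(s)<t\le\tau^k(s)$, and let $\pi(t)=\tau^{k+1}(s)$. By Proposition~\ref{prop:tau}(i)--(ii),
\[
t^-\le\tau(t)\le\pi(t)<t .
\]
Thus $\pi$ is injective and the intervals $(\pi(t),t)$ are disjoint. By \eqref{eq:toll},
\[
\sum_{t\in P,\;t<s}\lambda(t)\le\sum_{t\in P,\;t<s}\lambda(\pi(t))+\Lambda\le\sum_{k\ge1}\lambda\big(\tau^k(s)\big)+\Lambda .
\]
The last sum is finite by \eqref{eq:orbit}. Comparing \eqref{eq:orbit} with \eqref{eq:any} proves the first claim. For the second, note that $J_s(P)\le J(P)$, and that $J(P^*)=A(1)$ if $a_0<1$, while $J(P^*)\le\liminf_nA(s^{(n)})$ if $a_0=1$.
\end{proof}

It remains to bound $\Lambda$ in terms of the competitor. The difficulty is that an interval $(\tau(s),s)$ may straddle an edge of $P$ and pool two well-separated clusters, which makes $g(s)$ large even if $J(P)$ is small. We show that this effect decays geometrically from one bin of $P$ to the next.

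\begin{prop}\label{prop:Lambda}
If $P$ is admissible, then $\Lambda\le56\beta\sqrt{J(P)}+28\beta^2$.
\end{prop}
\begin{proof}
Index the bins $(t_{i-1},t_i)$ of $P$ by consecutive integers, in increasing order. Let $p_i=t_i-t_{i-1}$ and $\delta_i=\delta(t_{i-1},t_i)$, and define
\[
Z_i=\sup_{t_{i-1}<s<t_i}\sqrt{s-t_{i-1}}\;\max\big\{u(t_{i-1},s)-w(s),\,0\big\}.
\]
Since $w(s)\ge u(0,s)$, we have $Z_i=0$ for the lowest bin, if there is one. For the same reason, Jensen's inequality gives $Z_i^2\le\sup_s\delta(0,s)\le\mathrm{Var}(M)$ for all $i$.

\underline{Part-I: A Contraction}: We claim that
\begin{align}\label{eq:contract}
Z_{i+1}\le\frac58Z_i+\frac{12}5\sqrt{\delta_i}+\frac98\beta\sqrt{p_i}.
\end{align}
Write $t=t_i$, $p=p_i$, $\bar u=u(t^-,t)$, $v=\sqrt{\delta_i/p}$ and $y=t-p/5$. By \eqref{eq:merge}, $u(y,t)-u(t^-,y)\le5v/2$. Therefore $u(y,t)-\bar u\le2v$ and $\bar u-u(t^-,y)\le v/2$. The definition of $Z_i$, used at $y$, then gives
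\begin{align}\label{eq:h}
\bar u-w(y)+2\beta\;\le\;h\triangleq\frac v2+\frac{\sqrt5}2\frac{Z_i}{\sqrt p}+2\beta .
\end{align}

Fix $s\in(t,t^+)$, and put $q=s-t$, $u'=u(t,s)$ and $a=\tau(s)$. We must bound $\sqrt q\,(u'-w(s))$. By Proposition~\ref{prop:tau}(i)--(ii), $a\ge t^-$. If $a\ge t$, then $w(s)\ge u'$ and there is nothing to prove. Otherwise let
\[
x=\max\{a,y\},\qquad \rho=t-x\in(0,p/5],\qquad u_x=u(x,t)\ge\bar u .
\]
For $r\in(x,t)$ we have $w(r)\ge w(y)$. So Proposition~\ref{prop:tau}(iii) and \eqref{eq:h} give
\[
0\le u(r,s)-m(r)\le m(r)-\bar u+h .
\]
Squaring and integrating over $(x,t)$, and using \eqref{eq:int}, we obtain
\[
\delta(x,s)-\delta(t,s)\le\delta(x,t)+\rho\,(u_x-\bar u+h)^2 .
\]
By \eqref{eq:merge}, this is equivalent to
\begin{align}\label{eq:key}
\sqrt q\,(u'-u_x)\le\sqrt{\rho+q}\;(u_x-\bar u+h).
\end{align}
There are two cases.
\begin{enumerate}[(a)]
\item \underline{$a\ge y$}: Here $x=a$, so $u'-w(s)=\frac{\rho}{\rho+q}(u'-u_x)$. Also $\rho(u_x-\bar u)^2\le\delta_i$ by Jensen's inequality. Hence \eqref{eq:key} gives
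\[
\sqrt q\,\big(u'-w(s)\big)\le\sqrt\rho\,(u_x-\bar u+h)\le\sqrt p\,\Big(v+\frac h{\sqrt5}\Big).
\]
\item \underline{$a<y$}: Here $\rho=p/5$ and $u_x-\bar u\le2v$. Since $w(s)\ge u(t^-,s)$, we have $u'-w(s)\le\frac p{p+q}(u'-\bar u)$. Hence \eqref{eq:key} gives
\[
\sqrt q\,\big(u'-w(s)\big)\le\frac{p\sqrt q}{p+q}\,2v+\frac{p\sqrt{\rho+q}}{p+q}\,(2v+h)\le\sqrt p\,\Big(v+\frac{\sqrt5}4(2v+h)\Big).
\]
The last step uses $p+q\ge2\sqrt{pq}$ and $p+q=\frac{4p}5+(\rho+q)\ge\frac4{\sqrt5}\sqrt{p(\rho+q)}$.
\end{enumerate}
The bound in (b) is the larger one. Substituting the value of $h$ into it yields
\[
Z_{i+1}\le\frac58Z_i+\Big(1+\frac{5\sqrt5}8\Big)\sqrt{\delta_i}+\frac{\sqrt5}2\beta\sqrt{p_i},
\]
which implies \eqref{eq:contract}.

\underline{Part-II: Summation}: The $Z_i$ are bounded and vanish on a lowest bin. Iterating \eqref{eq:contract} therefore gives
\[
Z_{i+1}\le\sum_{j\ge0}\Big(\frac58\Big)^j\Big(\frac{12}5\sqrt{\delta_{i-j}}+\frac98\beta\sqrt{p_{i-j}}\Big),
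\]
where the sum runs over the bins that exist. Since $\sum_i\delta_i=J(P)$ and $\sum_ip_i=1$, Minkowski's inequality yields $(\sum_iZ_i^2)^{1/2}\le\frac{32}5\sqrt{J(P)}+3\beta$. On the $i$-th bin,
\[
g(s)\le\big(m(s)-u(t_{i-1},s)\big)+\frac{Z_i}{\sqrt{s-t_{i-1}}}.
\]
By \eqref{eq:int} and the Cauchy--Schwarz inequality,
\[
\int_0^1g\le\sum_i\Big(\sqrt{p_i\delta_i}+2Z_i\sqrt{p_i}\Big)\le14\sqrt{J(P)}+6\beta .
\]
Inserting this into \eqref{eq:SL} completes the proof.
\end{proof}

We can now answer the selection problem.

\begin{thm}\label{thm:select}
For every source with finite variance and every $b\ne0$, the maximal equilibrium $P^*$ has the largest possible number of bins, and every equilibrium $P$ satisfies
\[
\sqrt{J(P^*)}\le\sqrt{J(P)}+28|b| .
\]
The same inequality holds for the encoder costs.
\end{thm}
\begin{proof}
The first claim is Proposition~\ref{prop:max}. By Propositions~\ref{prop:cancel} and~\ref{prop:Lambda},
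\[
J(P^*)\le J(P)+56\beta\sqrt{J(P)}+28\beta^2\le\big(\sqrt{J(P)}+28\beta\big)^2 .
\]
Both inequalities remain true when $J$ is replaced by $J+b^2$ throughout.
\end{proof}

In particular, the ratio of $J(P^*)$ to the least equilibrium cost tends to one along any sequence of games in which that cost is of larger order than $b^2$. For bounded sources, the comparison also holds for every intermediate number of bins.

\begin{thm}\label{thm:inter}
Let $M$ be bounded, let $b\neq0$, and let $P$ be an equilibrium with $K$ bins. For every $N$ with $K\le N\le N^*$, there is an equilibrium $P'$ with exactly $N$ bins such that $\sqrt{J(P')}\le\sqrt{J(P)}+28|b|$.
\end{thm}
\begin{proof}
By \eqref{eq:sep}, $N^*$ is finite. Let $s_k=\tau^k(1)$. List the edges of $P$ from the top as $t_1>\cdots>t_{K-1}$, and put $t_0=1$ and $t_k=0$ for $k\ge K$. With $j=N^*-N$, define
\[
h_k=\max\{t_k,\,s_{k+j}\},\qquad k\ge0 .
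\]
Then $1=h_0>h_1>\cdots>h_{N-1}>h_N=0$, so these points define a quantizer $H$ with $N$ bins. Each edge of $H$ is an edge of $P$ or of $P^*$, and its two neighbors in $H$ are at least as high as its neighbors there. Hence $H$ is admissible.

Let $k\ge1$ be the first index with $s_{k+j}\ge t_k$, and put $s=s_{k+j}\in[t_k,t_{k-1})$. By Proposition~\ref{prop:tau}(i)--(ii), $s_{l+j}\ge t_l$ for all $l\ge k$. So $H$ agrees with $P$ above $s$ and with the orbit of $s$ below it. Proposition~\ref{prop:cancel} gives
\[
J(H)=A(s)+\delta(s,t_{k-1})+\sum_{l=1}^{k-1}\delta(t_l,t_{l-1})\le J(P)+\Lambda,
\]
because splitting a bin of $P$ at $s$ does not increase its distortion.

Now order the admissible $N$-bin quantizers of cost at most $J(H)$ by comparing corresponding edges. This set is closed under increasing limits: the edges remain distinct and below $1$ by \eqref{eq:sep}, and admissibility is preserved by left-continuity. By Zorn's lemma, it has a maximal element $P'$. Suppose that the right inequality in \eqref{eq:eq} fails at an edge $t$ of $P'$. Then the types slightly above $t$ satisfy $2m(r)+2\beta<u(t^-,t)+u(t,t^+)$, and in particular they are closer to the lower centroid. Moving $t$ slightly upward therefore does not increase the cost. It also preserves admissibility, since no centroid decreases. This contradicts maximality. Thus $P'$ is an equilibrium with $J(P')\le J(P)+\Lambda$, and Proposition~\ref{prop:Lambda} finishes the proof.
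\end{proof}

The following examples show that the additive term cannot be removed, even for a source with a density, and that its order is correct even when the costs are much larger than $b^2$. They also show that $P^*$ cannot be replaced by an arbitrary equilibrium with $N^*$ bins.

\begin{prop}\label{prop:examples}
\begin{enumerate}[(i)]
\item For every $b\ne0$ and $\eta>0$, there is a bounded source with a density for which $N^*=3$, every three-bin equilibrium has cost at least $(1-\eta)b^2$, and some two-bin equilibrium has cost at most $\eta b^2$.
\item There is a sequence of biases $b\to0$ and of sources on $[0,2]$, with equilibria $P$ satisfying $J(P)\sim|b|/3$, such that every equilibrium $P'$ with $N^*$ bins has $\sqrt{J(P')}\ge\sqrt{J(P)}+1.2|b|$.
\item For $0<|b|\le1/8$, there is a source on $[-1,1]$ that has an equilibrium with $N^*$ bins and cost at least $1/5$. For this source, $J(P^*)\le8|b|$.
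\end{enumerate}
\end{prop}
\begin{proof}
In each part, $\varepsilon>0$ is sufficiently small.

(i) By scaling, take $2\beta=1$. Spread the masses $\varepsilon,\frac12-\varepsilon,\frac12-\varepsilon,\varepsilon$ uniformly over four intervals of length $\varepsilon^2$ with right endpoints $-\frac34,\,0,\,1-\varepsilon,\,4$. Call these clusters $1,2,3,4$. The partition $\{1,2\},\{3,4\}$ has centroids $-\frac32\varepsilon+O(\varepsilon^2)$ and $1+5\varepsilon+O(\varepsilon^2)$. It satisfies \eqref{eq:eq} and has cost $O(\varepsilon)$. The partition $\{1\},\{2,3\},\{4\}$ has centroids close to $-\frac34,\frac12,4$, and it also satisfies \eqref{eq:eq}.

Consider any equilibrium with at least two edges, let $t$ be the largest one, and apply \eqref{eq:sep} repeatedly. First, $m(t)\le3$, so $m(t)\le1-\varepsilon$. Then $m(t^-)\le-\varepsilon$, so $m(t^-)$ is in cluster $1$ and there is no third edge. Next, $u(t^-,t)\ge\frac14-\varepsilon^2$, so $m(t)$ is in cluster $3$. Finally, $u(t,1)\ge\frac32$, so the top bin contains mass at most $5\varepsilon$ from cluster $3$. The middle bin thus has mass $1-O(\varepsilon)$, and the cost is $\frac14+O(\varepsilon)=b^2+O(\varepsilon)$.

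(ii) Fix a large integer $n$ and let $\beta=\frac1{2n(n+1)}$. Take Lebesgue measure on $[0,1]$, an atom of mass $\frac1{2n}$ at $x=1+\frac1n-\varepsilon^2$, and an atom of mass $\varepsilon$ at $2$. We compute with this measure; normalizing it leaves the equilibria unchanged and multiplies all costs by the same factor $1+O(1/n)$.

Let $P$ divide $[0,1]$ into bins of lengths $4\beta,8\beta,\ldots,4n\beta$ and pool the two atoms. Condition \eqref{eq:eq} holds with equality at the first $n-1$ edges. At the last edge it requires the top centroid to lie in $[1+\frac1n,\,1+\frac3n-2\varepsilon^2]$, which is true. So $P$ is an equilibrium with $n+1$ bins, and its cost tends to $\sum_{k=1}^n(4\beta k)^3/12=\beta/3$ as $\varepsilon\to0$.

In any equilibrium, the lengths of consecutive bins contained in $[0,1]$ increase by $4\beta$. Hence at most $n$ edges have $m(t)\le1$. By \eqref{eq:sep}, at most one has $m(t)=x$ and none has $m(t)=2$. So there are at most $n+2$ bins. If there are $n+2$, the first $n$ have lengths $4\beta k-y/n$ for some $y\ge0$, and the next consists of $(1-y,1]$ and a mass $z>0$ at $x$. The left inequality of \eqref{eq:eq} at the $n$-th edge reads
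\[
\frac{y^2/2+z\,(y+1/n-\varepsilon^2)}{y+z}\ge\frac1n-\frac y{2n}.
\]
This excludes $y=0$, so equality holds, and $y$ is the positive root of
\[
(n+1)y^2-\big(2-(2n+1)z\big)y-2nz\varepsilon^2=0 .
\]
The choice $z=\frac1{2n}$ does give an equilibrium, so $N^*=n+2$. In every equilibrium with $n+2$ bins, \eqref{eq:sep} at the last edge forces $z\to\frac1{2n}$ as $\varepsilon\to0$. Hence $y\to(1-\frac1{2n})/(n+1)$.

In this limit, the first $n$ bins have total distortion $\beta/3-\frac13n^{-3}+O(n^{-4})$. The next bin has distortion $(\frac1{12}+\frac34)n^{-3}+O(n^{-4})$ by \eqref{eq:merge}. Thus $J(P')-J(P)\sim\frac12n^{-3}$ as $n\to\infty$, if $\varepsilon$ tends to zero fast enough. It follows that $\sqrt{J(P')}-\sqrt{J(P)}\sim\sqrt{3/2}\,\beta$, and $\sqrt{3/2}>1.2$.

(iii) Put masses $\varepsilon,\varepsilon,\varepsilon^2$ at $x_1=-\frac12-\beta+\varepsilon^2$, $x_2=-\frac12+\beta$ and $x_3=-\beta$, and divide the remaining mass equally between $0$ and $1$. By \eqref{eq:sep}, at most one edge has $m(t)\in\{x_1,x_2\}$, at most one has $m(t)\in\{x_3,0\}$, and none has $m(t)=1$. So $N^*\le3$. The partition $\{x_1\},\{x_2,x_3\},\{0,1\}$ has centroids $x_1$, $x_2+(\frac12-2\beta)\frac\varepsilon{1+\varepsilon}$ and $\frac12$, and it satisfies \eqref{eq:eq}. Its cost tends to $\frac14$ as $\varepsilon\to0$. The bound on $J(P^*)$ is Theorem~\ref{thm:loss}(ii) below.
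\end{proof}

\section{Comparison with Optimal Quantizers}\label{sec:loss}

Theorem~\ref{thm:var} also applies to quantizers that ignore incentives altogether. We use two standard results. Suppose that $\sigma_r\triangleq(\E|M-\E M|^r)^{1/r}$ is finite for some $r>2$. Pierce's lemma, in the form of \cite[Lemma 1]{LP}, states that $\sqrt{D_N}\le C_r\sigma_r/N$ for all $N\ge1$, where $C_r$ depends only on $r$. Zador's theorem \cite[Theorem 6.2]{GL} states that $N^2D_N\to\frac1{12}(\int f^{1/3})^3$, where $f$ is the density of the absolutely continuous part of the source.

\begin{thm}\label{thm:loss}
Let $M$ have finite variance and let $b\ne0$.
\begin{enumerate}[(i)]
\item For every $N\ge1$, $\;\sqrt{J(P^*)}\le\sqrt{D_N}+4N|b|$.
\item If $M$ takes values in an interval of length $L$, then $J(P^*)\le4|b|L$.
\item If $\sigma_r<\infty$ for some $r>2$, then $J(P^*)\le36\,C_r\sigma_r|b|$.
\end{enumerate}
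\end{thm}
\begin{proof}
By \eqref{eq:var}, $J(P^*)\le S$. We prove the three bounds for $S$.

(i) A quantizer with at most $N$ bins has at most $N-1$ edges. By \eqref{eq:var} and \eqref{eq:SL},
\[
S\le D_N+(N-1)\Lambda\le D_N+4\beta(N-1)\big(\sqrt S+\beta\big).
\]
Equivalently, $(\sqrt S-2\beta(N-1))^2\le D_N+4\beta^2N(N-1)$, which gives the claim.

(ii) Quantize $M$ uniformly with step size $h$ and a uniformly distributed offset. Averaged over the offset, the cost is at most $h^2/12$ and the number of edges is at most $L/h$. So $S\le h^2/12+\Lambda L/h$. The choice $h^3=6\Lambda L$ gives $S\le h^2/4$; that is,
\[
S^{3/2}\le\tfrac34\Lambda L\le3\beta L\big(\sqrt S+\beta\big).
\]
If $\sqrt S\ge3\beta$, this implies $S\le4\beta L$. Otherwise $S\le3\beta\sqrt S\le\frac32\beta L$, because $S\le\delta(0,1)\le L^2/4$.

(iii) Let $B=C_r\sigma_r$. If $\beta>B$, then $S\le D_1\le B^2\le B\beta$. Otherwise take $N=\lceil\frac12\sqrt{B/\beta}\,\rceil\le\sqrt{B/\beta}$ in (i), which gives $\sqrt S\le6\sqrt{B\beta}$.
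\end{proof}

A small cost is impossible without many bins. This gives a lower bound on $N^*$ that needs no smoothness.

\begin{cor}
Suppose that $\sigma_r<\infty$ for some $r>2$ and that the source has a nonzero absolutely continuous part. Then there is $c>0$, depending only on the source, such that $N^*\ge c/\sqrt{|b|}$ for all $b\ne0$.
\end{cor}
\begin{proof}
Every $D_N$ is positive, so Zador's theorem gives $\inf_NN^2D_N>0$. If $N^*$ is finite, then $D_{N^*}\le J(P^*)\le36\,C_r\sigma_r|b|$.
\end{proof}

\begin{rem}\label{rem:sharp}
The order $|b|$ in Theorem~\ref{thm:loss}(ii)--(iii) cannot be improved. Moreover, (iii) has no analogue for $r=2$: for every $b\ne0$, there is a source with unit variance whose only equilibrium is non-informative.
\end{rem}
\begin{proof}
For the uniform source on $[0,1]$, an $N$-bin equilibrium has cost $\frac1{12N^2}+\frac{b^2(N^2-1)}3$ \cite{CS}, which is at least $(|b|-b^2)/3$.

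For the second claim, let $\Pr(M>x)=(1+x/\beta)^{-\alpha}$ for $x\ge0$, with $\alpha>2$. The variance is $\beta^2\alpha/((\alpha-1)^2(\alpha-2))$, and it equals one for a suitable $\alpha$. We have $\E M<\beta$ and $\E[M\,|\,M>x]=x+\frac{\beta+x}{\alpha-1}<2x+\beta$. By \eqref{eq:sep}, an informative equilibrium would have a lowest edge $t$. At that edge, $u(0,t)+u(t,t^+)<2m(t)+2\beta$, contrary to \eqref{eq:eq}.
\end{proof}

\section{General Cost Functions}\label{sec:general}

Proposition~\ref{prop:Lambda} relies on the quadratic form of the costs, but Theorem~\ref{thm:var} does not. In this section, $M$ is an arbitrary source on $[0,1]$, and the costs are those of \cite{CS}. Namely, $c^e$ and $c^d$ are twice continuously differentiable on $[0,1]\times\mathbb R$, each satisfies $\partial_u^2c>0$ and $\partial_x\partial_uc<0$, and they are minimized in $u$ at $u^e(x)$ and $u^d(x)$. We assume that $u^e(x)\ne u^d(x)$ for all $x$, and by reflection we take $u^e>u^d$. We normalize $c^d(x,u^d(x))=0$. The quantities $J$ and $D_N$ now refer to the expectation of $c^d$.

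Let $I=[u^d(0),u^d(1)]$, and let $L$ satisfy $c^d(x,u^d(x'))\le L^2(x-x')^2$ on $[0,1]^2$. We measure the misalignment by any $\beta>0$ such that, for $x\in[0,1]$ and $u,u'\in I$,
\begin{align}\label{eq:beta}
c^e(x,u')\le c^e(x,u)\quad\Longrightarrow\quad\sqrt{c^d(x,u')}\le\sqrt{c^d(x,u)}+2\beta .
\end{align}
For quadratic costs, one can take $\beta=|b|$ and $L=1$. More generally, suppose that $c^e=c^d+b\varphi$, with $|\partial_u\varphi|\le1$ and $\partial_u^2c^d\ge2\kappa>0$ on $[0,1]\times I$. Then one can take $2\beta=|b|/\sqrt\kappa$, since the premise of \eqref{eq:beta} gives
\[
c^d(x,u')-c^d(x,u)\le|b|\,|u'-u|\le\frac{|b|}{\sqrt\kappa}\Big(\sqrt{c^d(x,u')}+\sqrt{c^d(x,u)}\Big).
\]

\begin{thm}\label{thm:general}
Under these assumptions, every source on $[0,1]$ has an equilibrium $P^*$ with the maximum number of bins such that, for every $N\ge1$ and every equilibrium $P$,
\[
\sqrt{J(P^*)}\le\sqrt{D_N}+4N\beta,\qquad J(P^*)\le4\beta L,\qquad J(P^*)\le J(P)+8\sqrt L\,\beta^{3/2}+4\beta^2 .
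\]
\end{thm}
\begin{proof}
We list the changes needed in the earlier proofs.

\underline{Part-I: Best Responses}: Let $u(a,s)$ and $\delta(a,s)$ be the minimizer and the minimum of $\int_a^sc^d(m(r),u)\dd r$. The minimizer is continuous. It is nondecreasing in each argument, because $u^d$ is increasing and the optimal action for a union of two intervals lies between the optimal actions for the two parts. By the envelope theorem, \eqref{eq:int} becomes
\begin{align}\label{eq:genint}
\delta(a,s)=\int_a^sc^d\big(m(r),u(a,r)\big)\dd r=\int_a^sc^d\big(m(r),u(r,s)\big)\dd r .
\end{align}
For $u<u^e(x)$, let $R(x,u)>u^e(x)$ be the other action with the same encoder cost as $u$. For $u\ge u^e(x)$, put $R(x,u)=u^e(x)$. The function $R$ is continuous, and it is nonincreasing in $u$. By single crossing, as in \cite[Lemma 1]{CS}, equilibria are the quantizers that satisfy
\[
R\big(m(t),u(t^-,t)\big)\le u(t,t^+)\le R\big(m_+(t),u(t^-,t)\big)
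\]
at every edge. Define admissible quantizers and chains by the left inequality. With $m(1)=\sup m$, that inequality implies $u^d(m(t^+))\ge u^d(m(t))+\min(u^e-u^d)$, which takes the place of \eqref{eq:sep}.

\underline{Part-II: The Maximal Equilibrium}: The proof of Proposition~\ref{prop:tau} uses only this separation, the left-continuity of $m$, and the stated continuity and monotonicity of $u$ and $R$. As the source is bounded, it also applies to chains from $s=1$. Thus the orbit of $1$ is an equilibrium $P^*$. It has the maximum number of bins, since the $k$-th term of any chain from $1$ is at most $\tau^k(1)$. Part (iii) of that proposition now says that $u(a,s)<R(m(a),w(a))$ when $\tau(s)<a<s$. Since also $u(a,s)\ge w(a)$, the type $m(a)$ weakly prefers $u(a,s)$ to $w(a)$. With $g(a)=\sqrt{c^d(m(a),w(a))}$, condition \eqref{eq:beta} gives
\begin{align}\label{eq:genkey}
c^d\big(m(a),u(a,s)\big)\le\big(g(a)+2\beta\big)^2\qquad\text{for }\tau(s)<a<s .
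\end{align}

\underline{Part-III: The Bounds}: Define $S$, $\Lambda$, $\Phi$ and $\lambda$ as before, and use \eqref{eq:genint} in \eqref{eq:phi1} and \eqref{eq:phi2}. The function $c^d(m(r),\cdot)$ decreases up to $u^d(m(r))$. Hence $S\le\delta(0,1)\le L^2/4$, and the integrand in \eqref{eq:phi1} has the same sign pattern as before. Equation \eqref{eq:deriv} becomes $\lambda'(a)=c^d(m(a),u(a,s))-g(a)^2$, which is at most $4\beta(g(a)+\beta)$ by \eqref{eq:genkey}. So Theorem~\ref{thm:var} holds.

The proofs of Proposition~\ref{prop:cancel} and Theorem~\ref{thm:loss}(i) are unchanged. The proof of Theorem~\ref{thm:loss}(ii) applies with step size $h/L$ on $[0,1]$ and gives $S\le4\beta L$. Finally, $J(P^*)-J(P)\le\Lambda\le4\beta(2\sqrt{\beta L}+\beta)$.
\end{proof}

By Remark~\ref{rem:sharp} and Proposition~\ref{prop:examples}(ii), the exponents $1$ and $3/2$ in Theorem~\ref{thm:general} are optimal, already for quadratic costs.

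\section{Concluding Remarks}

For quadratic costs and an arbitrary source with finite variance, having the most bins does not make an equilibrium the best one. Nevertheless, the maximal equilibrium is always within $28|b|$ of the best in root-mean-square error, and this order is exact. It is also within $4N|b|$ of the optimal $N$-level quantizer for every $N$. Both statements follow from one property: the maximal equilibrium is a globally optimal quantizer once its edges are charged a slowly rising toll.

Several questions remain. The best constant in Theorem~\ref{thm:select} lies between $\sqrt{3/2}$ and $28$, and we have not tried to determine it. Theorem~\ref{thm:inter} is proved only for bounded sources. For general costs, we bound the excess cost of the maximal equilibrium only in the worst case over priors; a bound in terms of the competing equilibrium would require an analogue of Proposition~\ref{prop:Lambda}.

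\begin{thebibliography}{99}

\bibitem{CS} V.~P. Crawford and J.~Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol.~50, pp.~1431--1451, 1982.

\bibitem{bins} S.~Sar{\i}ta\c{s}, P.~Furrer, S.~Gezici, T.~Linder, and S.~Y\"uksel, ``On the number of bins in equilibria for signaling games,'' in \emph{IEEE International Symposium on Information Theory}, 2019. arXiv:1901.06738.

\bibitem{tac} S.~Sar{\i}ta\c{s}, S.~Y\"uksel, and S.~Gezici, ``Quadratic multi-dimensional signaling games and affine equilibria,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, 2017. arXiv:1503.04360.

\bibitem{dyn} S.~Sar{\i}ta\c{s}, S.~Y\"uksel, and S.~Gezici, ``Dynamic signaling games with quadratic criteria under Nash and Stackelberg equilibria,'' \emph{Automatica}, vol.~115, 2020. Theorem numbering as in arXiv:1704.03816.

\bibitem{logconcave} E.~Kaz{\i}kl{\i}, S.~Sar{\i}ta\c{s}, S.~Gezici, T.~Linder, and S.~Y\"uksel, ``Signaling games for log-concave distributions: Number of bins and properties of equilibria,'' \emph{IEEE Transactions on Information Theory}, vol.~68, 2022. Theorem numbering as in arXiv:2012.08265.

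\bibitem{CKS} Y.~Chen, N.~Kartik, and J.~Sobel, ``Selecting cheap-talk equilibria,'' \emph{Econometrica}, vol.~76, pp.~117--136, 2008.

\bibitem{GKLOS} S.~Gordon, N.~Kartik, M.~P.-Y. Lo, W.~Olszewski, and J.~Sobel, ``Effective communication in cheap-talk games,'' working paper.

\bibitem{Gordon} S.~Gordon, ``On infinite cheap talk equilibria,'' working paper, 2010.

\bibitem{CG} Y.~Chen and S.~Gordon, ``Information transmission in nested sender--receiver games,'' \emph{Economic Theory}, vol.~58, pp.~543--569, 2015.

\bibitem{Spector} D.~Spector, ``Pure communication between agents with close preferences,'' \emph{Economics Letters}, vol.~66, pp.~171--178, 2000.

\bibitem{Dilme} F.~Dilm\'e, ``Strategic communication with a small conflict of interest,'' \emph{Games and Economic Behavior}, vol.~134, pp.~1--19, 2022.

\bibitem{GN} R.~M. Gray and D.~L. Neuhoff, ``Quantization,'' \emph{IEEE Transactions on Information Theory}, vol.~44, pp.~2325--2383, 1998.

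\bibitem{LP} H.~Luschgy and G.~Pag\`es, ``Functional quantization rate and mean regularity of processes with an application to L\'evy processes,'' \emph{Annals of Applied Probability}, vol.~18, pp.~427--469, 2008.

\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Mathematics, vol.~1730. Springer, 2000.

\end{thebibliography}

\end{document}
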